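\documentclass{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[square,comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{collection}{Assumption Collection}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Par}{Par}
\DeclareMathOperator{\Anc}{Anc}
\DeclareMathOperator{\Des}{Des}
\DeclareMathOperator{\ND}{ND}
\DeclareMathOperator{\SRC}{SRC}
\DeclareMathOperator{\SNK}{SNK}

\title{Causal Layering via Faithfulness: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layering of a causal graph sorts its variables into groups so that every edge points to a later group. Feigenbaum et al.\ showed that, for faithful discrete models with injective noise, a layering can be found from conditional entropies by peeling off sources or sinks. They require the noise entropies to be known or weakly increasing along directed paths, together with one of three further hypotheses. We give a short proof of their theorem which needs none of the three. The entropy of a variable equals that of its noise whether we condition on its parents or on all of its non-descendants. By faithfulness, adding a descendant to the first set strictly lowers the entropy, and deleting a parent from the second strictly raises it. These two comparisons identify the sinks and the sources.
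\end{abstract}

\section{Introduction}

A common first step in causal discovery is to arrange the observed variables so that causes precede their effects. An arrangement of this kind in which ties are permitted is a \emph{layering}. When the graph is available, one obtains a layering by deleting sources until nothing is left \citep{kahn}, or by doing the same with sinks.

\citet{source} call these two procedures SOUR and SIR, and run them with a conditional entropy oracle in place of the graph. Their main result, Theorem 4 of that paper, says that the entropy tests they propose select only sources and only sinks, respectively. It assumes throughout that the model is faithful and that the noise is injective and non-constant. Each of its parts also carries an auxiliary hypothesis: injectivity in the noise and one parent jointly, dependence between each noise and each descendant of its node, or strictly increasing noise entropies.

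The auxiliary hypotheses are there to make certain inequalities strict. Our observation is that faithfulness, which the original proof assumes but never invokes, already does this once each conditioning set is compared with the right reference set. For SOUR the reference set consists of all non-descendants of the node, and for SIR it consists of the parents. The original argument uses d-separation in a graph enlarged by noise nodes, the construction of an ``unmediated'' parent, a two-stage chain rule computation involving that parent's noise, and a separate case for strictly increasing entropies. All four steps disappear, and so do the auxiliary hypotheses.

After a discussion of earlier work in Section~\ref{sec:lit}, Sections~\ref{sec:prelim} and~\ref{sec:assum} fix the notation and hypotheses. The entire proof consists of Lemma~\ref{lem:strict} and Theorem~\ref{thm:bounds} in Section~\ref{sec:bounds}, followed by Theorem~\ref{thm:main} in Section~\ref{sec:alg}. Section~\ref{sec:unfaithful} is a supplement on unfaithful models, and Section~\ref{sec:concl} sums up.

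\subsection{Related Literature}\label{sec:lit}

The algorithms and the theorem are due to \citet{source}. We keep two elementary steps from their proof and prove them again here: the equality case of the entropy bounds, and the comparison of a node with a source above it or a sink below it. Peeling by conditional uncertainty was used earlier, with variances in linear models, by \citet{ghoshal} for sinks and by \citet{chen} for sources. Our use of ancestral sets follows the latter.

Several works already use the fact that conditioning lowers entropy for one of the two directions. For sources, the closest is \citet[Lemma 3.2]{gao}, who combine equal local entropies with the hypothesis that certain conditional mutual informations are positive. They also discuss unequal entropies, and compare their hypothesis with faithfulness. For sinks, \citet{vo} maximize a general measure of conditional randomness in positive discrete models. They assume monotonicity along edges, and that the Markov blanket of a non-sink is strictly more informative than its parents. \citet{tao} maximize conditional entropy in additive noise models, assuming a lower bound on the information that a non-sink shares with its descendants. \citet[Theorem 1]{kang} prove a Fisher information analogue of the first two parts of our Theorem~\ref{thm:bounds} for continuous additive noise. Finally, the dependence of adjacent nodes under every conditioning set is a classical consequence of faithfulness, on which the PC algorithm rests \citep{spirtes}.

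The ingredients below are therefore familiar. Our contribution is to obtain the whole theorem of \citet{source} from them in one symmetric argument, and to show that its auxiliary hypotheses are redundant.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Theory}

Let $G=(V,E)$ be a finite DAG. We write $\Par(v)$, $\Anc(v)$ and $\Des(v)$ for the parents, ancestors and descendants of $v$, none of which include $v$. The non-descendants of $v$ are $\ND(v)=V-\Des(v)-\{v\}$, and acyclicity gives $\Par(v)\subseteq\ND(v)$. For $W\subseteq V$, the \emph{sources} $\SRC(W)$ are the members of $W$ with no parent in $W$, and the \emph{sinks} $\SNK(W)$ are those with no child in $W$. A \emph{layering} is an ordered partition of $V$ in which each edge leads to a strictly later part.

A set is \emph{ancestral} if it contains the parents, and hence the ancestors, of each of its members. Two facts are immediate from this definition.
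\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item\label{g1} If $A$ is ancestral and $v\notin A$, then $A\subseteq\ND(v)$.
\item\label{g2} An ancestral set $A$ stays ancestral if we add some sources of $V-A$, or if we delete some sinks of $A$.
\end{enumerate}

\subsection{Causality}

The nodes of $G$ are also random variables, generated by equations $v=f_v(\Par(v),N_v)$. The noises $N_v$ are discrete and mutually independent, and their Shannon entropies $H(N_v)$ are finite.\footnote{Finiteness is tacit in \citet{source}, and their theorem needs it. If $a\to b$ with $b=(a,N_b)$ and $H(N_b)=\infty$, then $H(b)=H(N_b)$ although $b$ is not a source.} By repeated substitution, each node is a function of its own noise and the noises of its ancestors. The algorithms do not see $G$, but may ask an oracle for $H(v\mid S)$, where $v\in V$ and $S\subseteq V-\{v\}$.

We use the textbook fact that conditioning cannot increase entropy \citep[Section 2.6]{cover}: for $S\subseteq T$,
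\begin{equation}\label{eq:mono}
H(v\mid T)\le H(v\mid S),\quad\text{with equality iff $v$ is independent of $T-S$ given $S$.}
\end{equation}

\section{Assumptions}\label{sec:assum}

\begin{collection}[standing assumptions]\leavevmode
\begin{enumerate}[label=\thecollection.\arabic*]
\item\label{as:faith} Faithfulness: sets of nodes that are independent given $S\subseteq V$ are d-separated by $S$ in $G$.
\item\label{as:inj} Injective noise: for every $v$ and every value $p$ of $\Par(v)$, the map $f_v(p,\cdot)$ is one-to-one.
\end{enumerate}
\end{collection}
All we need about d-separation is that a directed path has no colliders, so a set containing none of its nodes does not d-separate its endpoints.

\begin{collection}[noise entropies, assumed only where stated]\leavevmode
\begin{enumerate}[label=\thecollection.\arabic*]
\item\label{as:known} Known entropies: the numbers $H(N_v)$ are given.
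\item\label{as:weak} Weakly increasing entropies: $H(N_u)\le H(N_v)$ whenever $v\in\Des(u)$.
\end{enumerate}
\end{collection}

The original theorem also assumes that no noise is constant, and each of its parts uses one of the following. They play no role in our proof of it.

\begin{collection}[auxiliary hypotheses]\label{col:aux}\leavevmode
\begin{enumerate}[label=\thecollection.\arabic*]
\item\label{as:plus} Injective noise plus one: for every edge $u\to v$, the function $f_v$ is one-to-one in the pair $(u,N_v)$ when the other parents are fixed.
\item\label{as:dir} Directed faithfulness: $N_u$ and $v$ are dependent whenever $v\in\Des(u)$.
\item\label{as:strict} Strictly increasing entropies: $H(N_u)<H(N_v)$ whenever $v\in\Des(u)$.
\end{enumerate}
\end{collection}

Dropping them does enlarge the class of models. Let $a$ be a fair bit, $b=a\oplus N_b$ and $c=b\oplus N_c$, where $N_b$ and $N_c$ are Bernoulli$(1/4)$. This chain is faithful and has injective noise, yet it violates all three: $\oplus$ is not one-to-one on pairs, $N_b$ is independent of $c$, and $H(N_b)=H(N_c)$.

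\section{Entropy Bounds}\label{sec:bounds}

Picture the conditioning sets $S$ ordered by inclusion. The entropy $H(v\mid S)$ falls as $S$ grows, and it is constant on the interval from $\Par(v)$ to $\ND(v)$. We compare a set that lacks a parent with the top of this interval, and a set that contains a descendant with the bottom. The following lemma makes both comparisons strict.

\begin{lemma}\label{lem:strict}
Let $S\subseteq T\subseteq V-\{v\}$. If a directed path with no node in $S$ joins $v$ and some $u\in T$, in either direction, then $H(v\mid T)<H(v\mid S)$.
\end{lemma}
\begin{proof}
The set $S$ does not d-separate $u$ from $v$, so by faithfulness they are dependent given $S$. As $u\in T-S$, equality fails in \eqref{eq:mono}.
\end{proof}

\begin{theorem}[entropy bounds]\label{thm:bounds}
Let $v\in V$ and $S\subseteq V-\{v\}$.
\begin{enumerate}[label=\thetheorem.\arabic*]
\item\label{b:eq} If $\Par(v)\subseteq S$ and $S\subseteq\ND(v)$, then $H(v\mid S)=H(N_v)$.
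\item\label{b:gt} If $\Par(v)\not\subseteq S$ and $S\subseteq\ND(v)$, then $H(v\mid S)>H(N_v)$.
\item\label{b:lt} If $\Par(v)\subseteq S$ and $S\not\subseteq\ND(v)$, then $H(v\mid S)<H(N_v)$.
\end{enumerate}
\end{theorem}
\begin{proof}\leavevmode
\begin{enumerate}
\item[\ref{b:eq}] Once $S$ is fixed, $v$ is a one-to-one function of $N_v$, so $H(v\mid S)=H(N_v\mid S)$. This equals $H(N_v)$ because $S$ is a function of the other noises.
\item[\ref{b:gt}] Take a parent $u\notin S$. Lemma~\ref{lem:strict}, applied to the edge $u\to v$, and part~\ref{b:eq} give
\[H(v\mid S)>H(v\mid\ND(v))=H(N_v).\]
\item[\ref{b:lt}] Take a descendant $u\in S$. A directed path from $v$ to $u$ avoids $\Par(v)$, so Lemma~\ref{lem:strict} and part~\ref{b:eq} give
\[H(v\mid S)<H(v\mid\Par(v))=H(N_v).\qedhere\]
\end{enumerate}
\end{proof}

Theorem~\ref{thm:bounds} contains all four bounds in Theorem 3 of \citet{source}. Their first three concern sets $S\supseteq\Par(v)$ and follow from parts~\ref{b:eq} and~\ref{b:lt}. In their fourth, $S$ omits a parent of $v$ along with all of that parent's descendants, so part~\ref{b:gt} applies.

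\section{Causal Layering Algorithms}\label{sec:alg}

Algorithm~\ref{alg:peel} states the two procedures of \citet{source} together. Both maintain the set $W$ of nodes not yet removed, and give each $v\in W$ the score
\[
s(v)=H(v\mid V-W)\ \text{ in SOUR},\qquad s(v)=H(v\mid W-\{v\})\ \text{ in SIR}.
\]

\begin{algorithm}[ht]
\caption{SOUR and SIR, under Assumption~\ref{as:known} or~\ref{as:weak}}\label{alg:peel}
\begin{algorithmic}[1]
\STATE $W\gets V$ and $L\gets$ the empty list
\WHILE{$W\ne\emptyset$}
\STATE form the candidate set $C$ by a rule whose assumption holds:\\
\quad under \ref{as:known}, $C=\{v\in W:s(v)=H(N_v)\}$;\\
\quad under \ref{as:weak}, $C=\argmin_{v\in W}s(v)$ in SOUR and $C=\argmax_{v\in W}s(v)$ in SIR
\STATE choose any non-empty $R\subseteq C$
\STATE put $R$ at the end of $L$ in SOUR, and at the front of $L$ in SIR
\STATE $W\gets W-R$
\ENDWHILE
\RETURN $L$
\end{algorithmic}
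\end{algorithm}

The four parts of the next theorem are those of Theorem 4 of \citet{source}, with the auxiliary hypotheses deleted. The original adds Assumption~\ref{as:plus} to the first two parts and Assumption~\ref{as:dir} to the last two. It also proves the last part under Assumption~\ref{as:strict} alone, which is a special case of Assumption~\ref{as:weak}.

\begin{theorem}[correctness of SOUR and SIR]\label{thm:main}
In every iteration of Algorithm~\ref{alg:peel}, whatever choices were made earlier:
\begin{enumerate}[label=\thetheorem.\arabic*]
\item\label{m:1} In SOUR, $\{v\in W:s(v)=H(N_v)\}=\SRC(W)$.
\item\label{m:2} In SOUR, under Assumption~\ref{as:weak}, $\argmin_{v\in W}s(v)\subseteq\SRC(W)$.
\item\label{m:3} In SIR, $\{v\in W:s(v)=H(N_v)\}=\SNK(W)$.
\item\label{m:4} In SIR, under Assumption~\ref{as:weak}, $\argmax_{v\in W}s(v)\subseteq\SNK(W)$.
\end{enumerate}
\end{theorem}
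\begin{proof}
We use induction on the iterations, with the invariant that $V-W$ is ancestral in SOUR and $W$ is ancestral in SIR. It holds initially, when $W=V$. Assume it holds now, and let $v\in W$.

In SOUR, the set $V-W$ lies in $\ND(v)$ by \ref{g1}, and it contains $\Par(v)$ exactly when $v$ is a source of $W$. By Theorem~\ref{thm:bounds},
\begin{equation}\label{eq:sour}
s(v)\ge H(N_v),\quad\text{with equality iff }v\in\SRC(W).
\end{equation}
This is part~\ref{m:1}. If $v$ is not a source, walking backwards along edges in $W$ leads to a source $r$. Under Assumption~\ref{as:weak} we get $s(r)=H(N_r)\le H(N_v)<s(v)$, which gives part~\ref{m:2}.

In SIR, the set $W-\{v\}$ contains $\Par(v)$. If $v$ is a sink of $W$, this set lies in $\ND(v)$ by \ref{g2} and \ref{g1}; otherwise it contains a child of $v$. By Theorem~\ref{thm:bounds},
\begin{equation}\label{eq:sir}
s(v)\le H(N_v),\quad\text{with equality iff }v\in\SNK(W).
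\end{equation}
This is part~\ref{m:3}. If $v$ is not a sink, walking forwards along edges in $W$ leads to a sink $r$. Under Assumption~\ref{as:weak} we get $s(r)=H(N_r)\ge H(N_v)>s(v)$, which gives part~\ref{m:4}.

Thus SOUR removes only sources and SIR only sinks, and \ref{g2} preserves the invariant.
\end{proof}

Every non-empty $W$ has a source and a sink, so $C$ is never empty. Hence there are at most $|V|$ iterations and $O(|V|^2)$ oracle calls. SOUR removes each node strictly after its parents, and SIR strictly after its children, so in both cases $L$ is a layering. This completes the proof of the result of \citet{source}.

\subsection{Supplement: Unfaithful Models}\label{sec:unfaithful}

Since the original proof never invokes faithfulness, it also covers some models outside its stated hypotheses. For completeness we recover these cases too. It turns out that each auxiliary hypothesis, originally attached to one algorithm, serves for both. Nothing above depends on this subsection.

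\begin{theorem}[substitutes for faithfulness]
Assume injective, non-constant noise, but not faithfulness. Under either Assumption~\ref{as:plus} or Assumption~\ref{as:dir}, all of Theorem~\ref{thm:main} holds. Under Assumption~\ref{as:strict}, its parts~\ref{m:2} and~\ref{m:4} hold.
\end{theorem}
\begin{proof}
Without faithfulness, part~\ref{b:eq} of Theorem~\ref{thm:bounds} is unchanged, and the other two parts hold with weak inequalities by \eqref{eq:mono}. So the proof of Theorem~\ref{thm:main} loses only the strictness of \eqref{eq:sour} at non-sources and of \eqref{eq:sir} at non-sinks. Under Assumption~\ref{as:strict} alone, the algorithms are run with the $\argmin$ and $\argmax$ rules, and the strict inequality between $H(N_r)$ and $H(N_v)$ makes up for the loss.

For the other two hypotheses, consider an edge $x\to y$ and a set $A$ containing neither endpoint, such that $A$, $A\cup\{x\}$ and $A\cup\{x,y\}$ are ancestral. We claim that
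\begin{equation}\label{eq:swap}
H(x\mid A,y)<H(N_x)\qquad\text{and}\qquad H(y\mid A)>H(N_y).
\end{equation}
Expanding $H(x,y\mid A)$ in both orders and using part~\ref{b:eq} gives $H(y\mid A)+H(x\mid A,y)=H(N_x)+H(N_y)$, so it suffices to prove the first inequality. Under Assumption~\ref{as:plus}, $A$ and $y$ determine $x$, so $H(x\mid A,y)=0<H(N_x)$. Under Assumption~\ref{as:dir}, $H(x\mid A,y)=H(N_x\mid A,y)\le H(N_x\mid y)<H(N_x)$.

In SOUR, given a non-source $y\in W$, choose $x\in\SNK(W\cap\Anc(y))$. All children of $x$ lie in $W$, so $x$ is a parent of $y$ and a sink of the ancestral set $(V-W)\cup\Anc(y)$. Let $A$ be that set with $x$ deleted. Then \eqref{eq:swap} applies, and $s(y)\ge H(y\mid A)>H(N_y)$.

In SIR, given a non-sink $x\in W$, choose $y\in\SRC(W\cap\Des(x))$, and let $A$ be the ancestral set $W\cap\ND(x)$. The parents of $x$ lie in $A$. The parents of $y$ lie in $A\cup\{x\}$, and they include $x$ because $y\in\Des(x)$. Then \eqref{eq:swap} applies, and $s(x)\le H(x\mid A,y)<H(N_x)$.
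\end{proof}

\section{Conclusion}\label{sec:concl}

The correctness of SOUR and SIR comes down to the identity $H(v\mid\Par(v))=H(N_v)=H(v\mid\ND(v))$ and the monotonicity of conditional entropy. SOUR always conditions on a subset of $\ND(v)$, and SIR on a superset of $\Par(v)$. Faithfulness makes the resulting inequality strict exactly at the nodes that must not be removed yet. Faithfulness and injective noise, with known or weakly increasing noise entropies, are therefore enough for both algorithms.

\end{document}
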